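\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for the low-rank symplectic gradient adjustment method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Vater, Foglia,
Colao and Borz\`i on the local linear convergence of the low-rank symplectic
gradient adjustment (LRSGA) method for two-player Nash games. The error of each
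iterate is written exactly as a matrix times the preceding error, and a weighted
sum of the iterate error and the secant error is shown to be nonincreasing. No
comparison iteration, no estimate of the skew correction, and no summation over
earlier steps is needed. The hypotheses are slightly weaker than the original
ones, and the argument applies to any number of players.
\end{abstract}

\noindent\textbf{MSC (2020):} 65H10, 90C53, 91A10

\section{Introduction}

Many problems in optimization and machine learning involve two agents, each of
whom controls part of the variables and minimizes a loss that depends on all of
them. For losses $f$, $g$ and strategy sets $X\subseteq\R^m$, $Y\subseteq\R^n$,
one seeks a Nash equilibrium (NE), that is, a point $w_*=(x_*,y_*)\in X\times Y$
with
\[
f(x_*,y_*)\le f(x,y_*)\quad(x\in X),\qquad
g(x_*,y_*)\le g(x_*,y)\quad(y\in Y).
\]
Simultaneous gradient steps $w_{k+1}=w_k-\eta F(w_k)$, where
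$F=(\partial_xf,\partial_yg)$, may rotate around such a point without approaching
it. The symplectic gradient adjustment (SGA) method \cite{Balduzzi,Letcher} damps
this rotation by using the antisymmetric part $A$ of the Jacobian of $F$:
\[
w_{k+1}=w_k-\eta\,(I-\tau A(w_k))\,F(w_k).
\]
To avoid evaluating second derivatives, Vater, Foglia, Colao and Borz\`i
\cite{VFCB} introduced the LRSGA method, in which $A(w_k)$ is replaced by a matrix
built from Broyden's rank-one updates \cite{Broyden}. Their main result
\cite[Theorem~5.4]{VFCB} is that this method converges locally and linearly to a
stable NE, provided that the frozen SGA map
\begin{equation}\label{eq:frozen}
T^*_{\eta,\tau}(w)=w-\eta\,(I-\tau A(w_*))\,F(w)
\end{equation}
has a Jacobian of spectral norm less than one at $w_*$.

The proof in \cite{VFCB} treats LRSGA as a perturbation of \eqref{eq:frozen}. It
shows that the frozen map contracts a ball, bounds the growth of the secant
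errors, transfers these bounds to the skew correction, and estimates the distance
between an LRSGA step and a frozen step. An induction over all previous iterates
then combines these facts. The multi-player extension \cite{Multi} follows the
same route, with the estimate of the skew correction as its key lemma.
Limited-memory variants, which we do not consider, are studied in \cite{LM,NB}.

The purpose of this note is to prove the same theorem directly. We rewrite the
method in terms of averaged Jacobians and check, for a single step, that one
scalar quantity does not increase.

Our tools have precedents in the quasi-Newton literature. The growth bound for the
secant error is the bounded deterioration inequality of Dennis \cite{Dennis} and
Broyden, Dennis and Mor\'e \cite{BDM}. Averaged Jacobians are a standard way to
express Broyden's update; see, e.g., \cite{LYZ}. The principle that a secant method
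inherits the linear rate of an ideal iteration is developed by Dennis and Walker
\cite{DW} and Mart\'inez \cite{Martinez}. Lyapunov functions that combine iterate
and Hessian errors are used for other Newton-type methods in \cite{IQR}. Our
contribution is the short proof obtained by combining these ideas for LRSGA. It
invokes no result from these works or from \cite{VFCB}.

In the next section, we fix the setting. In Section~\ref{sec:method}, we state the
LRSGA method with a single secant matrix. Section~\ref{sec:conv} contains the
convergence theorem, a comparison with the earlier proof, and admissible ranges
for the parameters. Section~\ref{sec:concl} gives our conclusions.

\section{Nash equilibria and the game Hessian}

Throughout, $\norm{\cdot}$ is the Euclidean norm for vectors and the spectral norm
for matrices. The losses are defined on an open convex set
$\Omega\subseteq\R^{m+n}$, on which the game gradient $F$ is assumed to be
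continuously differentiable. The game gradient and the game Hessian are
\[
F=\begin{pmatrix}\partial_xf\\ \partial_yg\end{pmatrix},\qquad
H=DF=\begin{pmatrix}D\partial_xf\\ D\partial_yg\end{pmatrix}
=\begin{pmatrix}\partial^2_{xx}f&\partial^2_{xy}f\\
\partial^2_{yx}g&\partial^2_{yy}g\end{pmatrix}.
\]
We put $S=(H+H^T)/2$ and $A=(H-H^T)/2$, and write $H_*$, $S_*$, $A_*$ for the
values at $w_*$. As in \cite{VFCB}, equilibria are taken in the interior of
$X\times Y$, so that they satisfy $F(w_*)=0$.

\begin{definition}[\cite{Letcher,VFCB}]
An NE $w_*\in\Omega$ is a stable NE (SNE) point if $\det H_*\ne0$ and
$S_*\succeq0$.
\end{definition}

For $u,v\in\Omega$, we average the game Hessian over the segment joining them. By
the fundamental theorem of calculus,
\begin{equation}\label{eq:mean}
F(v)-F(u)=\bar H(u,v)\,(v-u),\qquad\text{where}\quad
\bar H(u,v):=\int_0^1H(u+t(v-u))\,dt .
\end{equation}

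\section{The LRSGA method}\label{sec:method}

The method of \cite{VFCB} keeps approximations $\mu_k\in\R^{m\times(m+n)}$ of
$D\partial_xf$ and $\nu_k\in\R^{n\times(m+n)}$ of $D\partial_yg$. We stack them
into one square matrix $B_k$, and we describe the skew correction by a linear map
$\alpha$ on block matrices:
\[
B_k=\begin{pmatrix}\mu_k\\ \nu_k\end{pmatrix},\qquad
\alpha\begin{pmatrix}*&M\\ N&*\end{pmatrix}
=\frac12\begin{pmatrix}0&M-N^T\\ N-M^T&0\end{pmatrix}.
\]
The diagonal blocks of $H_*$ are symmetric, hence $\alpha(H_*)=A_*$. With
parameters $\eta,\tau>0$ and steps $s_k=w_{k+1}-w_k$, the LRSGA method reads
\begin{align}
w_{k+1}&=w_k-\eta\,(I-\tau\alpha(B_k))\,F(w_k),\label{eq:step}\\
B_{k+1}&=B_k+\frac{\bigl(F(w_{k+1})-F(w_k)-B_ks_k\bigr)s_k^T}{s_k^Ts_k},
\label{eq:update}
\end{align}
with $B_{k+1}=B_k$ if $s_k=0$. Here \eqref{eq:step} is \cite[(3.7)]{VFCB}, and the
two block rows of \eqref{eq:update} are \cite[(3.4)--(3.5)]{VFCB}.

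\section{Local convergence analysis of the LRSGA method}\label{sec:conv}

We first eliminate $F$ from both lines of the method. For square matrices $B$ and
$J$ of order $m+n$, let
\[
G(B,J):=I-\eta\,(I-\tau\alpha(B))\,J .
\]

\begin{lemma}\label{lem:identities}
Let $w_*\in\Omega$ be a zero of $F$, and let $P_k$ be the orthogonal projection
onto $\operatorname{span}\{s_k\}$. If $w_k\in\Omega$, then
\begin{equation}\label{eq:w}
w_{k+1}-w_*=G\bigl(B_k,\bar H(w_*,w_k)\bigr)\,(w_k-w_*).
\end{equation}
If also $w_{k+1}\in\Omega$, then
\begin{equation}\label{eq:B}
B_{k+1}-H_*=(B_k-H_*)(I-P_k)+\bigl(\bar H(w_k,w_{k+1})-H_*\bigr)P_k .
\end{equation}
\end{lemma}

\begin{proof}
Inserting $F(w_k)=\bar H(w_*,w_k)(w_k-w_*)$ into \eqref{eq:step} gives
\eqref{eq:w}. Likewise, \eqref{eq:mean} turns \eqref{eq:update} into
$B_{k+1}=B_k+(\bar H(w_k,w_{k+1})-B_k)P_k$, which is \eqref{eq:B}. This also holds
when $s_k=0$, since then $P_k=0$.
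\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let $w_*\in\Omega$ be a zero of $F$, for instance an SNE point. Assume that, for
some $L>0$,
\begin{equation}\label{eq:lip}
\norm{H(w)-H_*}\le L\norm{w-w_*},\qquad w\in\Omega,
\end{equation}
and that $\sigma:=\norm{I-\eta(I-\tau A_*)H_*}<1$. Then, for every
$q\in(\sigma,1)$, there are $R,\delta_0>0$ with the following properties. The
closed ball of radius $R$ about $w_*$ lies in $\Omega$, and whenever
\[
\norm{w_0-w_*}\le R,\qquad
\norm{\mu_0-D\partial_xf(w_*)}\le\delta_0,\qquad
\norm{\nu_0-D\partial_yg(w_*)}\le\delta_0,
\]
the LRSGA iterates are well defined and satisfy
\[
\norm{w_{k+1}-w_*}\le q\,\norm{w_k-w_*},\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
The map $G$ is polynomial, hence continuous, and $\norm{G(H_*,H_*)}=\sigma<q$. So
there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
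\norm{G(B,J)}\le q\qquad\text{whenever}\quad
\norm{B-H_*}\le\delta\ \text{ and }\ \norm{J-H_*}\le\delta,
\end{equation}
and such that $\Omega$ contains the closed ball of radius $\delta/L$ about $w_*$.
Put
\[
r_k:=\norm{w_k-w_*},\qquad V_k:=\norm{B_k-H_*}+\frac{L\,r_k}{1-q}.
\]
Choosing $\delta_0=\delta/4$ and $R=(1-q)\delta/(2L)$, we have $R\le\delta/L$ and
$V_0\le2\delta_0+\delta/2=\delta$.

Suppose that $V_k\le\delta$. Then the closed ball of radius $r_k$ about $w_*$ lies
in $\Omega$, and averaging \eqref{eq:lip} gives
$\norm{\bar H(u,v)-H_*}\le Lr_k\le\delta$ for all $u,v$ in this ball. Since also
$\norm{B_k-H_*}\le\delta$, \eqref{eq:w} and \eqref{eq:delta} yield
\begin{equation}\label{eq:contract}
r_{k+1}\le q\,r_k .
\end{equation}
In particular, $w_{k+1}$ lies in the same ball. The orthogonal projections $P_k$
and $I-P_k$ have norm at most one, so \eqref{eq:B} and \eqref{eq:contract} yield
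\begin{equation}\label{eq:V}
V_{k+1}\le\norm{B_k-H_*}+L\,r_k+\frac{L\,q\,r_k}{1-q}=V_k\le\delta .
\end{equation}
By induction, \eqref{eq:contract} holds for all $k\ge0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~5.4]{VFCB}. There, $D\partial_xf$
and $D\partial_yg$ are assumed Lipschitz continuous on $\Omega$. They are the block
rows of $H$, so \eqref{eq:lip} holds for any $L$ larger than the sum of their
Lipschitz constants. Moreover, $DT^*_{\eta,\tau}(w_*)=I-\eta(I-\tau A_*)H_*$, so
the number $\sigma$ is the same in both statements. The further assumption that
$F$ be Lipschitz continuous on $\Omega$ is not needed.
\end{remark}

\begin{remark}
The two proofs compare as follows. Because \eqref{eq:w} is exact, the continuity
statement \eqref{eq:delta} handles the nonlinearity of $F$ and the inexactness of
$B_k$ at once. It replaces the contraction theorem for the frozen map
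\cite[Theorem~4.13]{VFCB}, the spectral norm computation for the skew correction
\cite[Lemma~5.3]{VFCB}, and the comparison of the two iterations. The monotonicity
of $V_k$ replaces the induction over all earlier steps and the summation of their
errors. Stationary steps \cite[Proposition~5.1]{VFCB} are simply the case $P_k=0$.
Of the auxiliary results in \cite{VFCB}, only bounded deterioration
\cite[Lemma~5.2]{VFCB} has a counterpart here, namely the triangle inequality
applied to \eqref{eq:B}.
\end{remark}

\begin{remark}
The proof uses only two facts about $\alpha$: it is continuous, and
$\alpha(H_*)=A_*$. For $h$ players, stack the $h$ secant matrices, and let
$\alpha(B)$ be $(B-B^T)/2$ with its diagonal blocks set to zero. The proof then
applies with $\delta_0=\delta/(2h)$. This gives \cite[Theorem~1]{Multi} without the
block estimate \cite[Lemma~1]{Multi}, and without the condition
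$\eta\tau(h-1)L_F<1$ imposed there on the Lipschitz constant $L_F$ of $F$. Secant
updates may also be skipped at arbitrary steps, since a skipped update satisfies
\eqref{eq:B} with $P_k$ replaced by $0$.
\end{remark}

For completeness, we also recover \cite[Corollary~5.6]{VFCB}, which says that
suitable parameters exist when $S_*$ is positive definite. As in
\cite[Corollary~1]{Multi}, we allow any SNE point. The computation below is
essentially that of \cite[Lemma~4.14(a)]{VFCB}, and it plays no role in the proof
of Theorem~\ref{thm:main}.

\begin{corollary}
Let $f,g\in C^3(\Omega,\R)$, let $w_*\in\Omega$ be an SNE point, and let
$\eta,\tau>0$ satisfy
\[
\tau\norm{S_*}\le2,\qquad \eta<\frac{\tau}{1+\tau^2\norm{A_*}^2}.
\]
Then there are $R,\delta_0>0$ such that the LRSGA iterates converge linearly to
$w_*$ whenever $\norm{w_0-w_*}\le R$, $\norm{\mu_0-D\partial_xf(w_0)}\le\delta_0$,
and $\norm{\nu_0-D\partial_yg(w_0)}\le\delta_0$.
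\end{corollary}

\begin{proof}
Let $z$ be a unit vector and $p=(I-\tau A_*)H_*z$. Using $A_*^T=-A_*$ and
$S_*z=H_*z-A_*z$, we find
\begin{align*}
2\langle p,z\rangle
&=2\langle S_*z,z\rangle+2\tau\langle H_*z,A_*z\rangle\\
&=2\langle S_*z,z\rangle-\tau\norm{S_*z}^2+\tau\norm{A_*z}^2+\tau\norm{H_*z}^2
\ \ge\ \tau\norm{H_*z}^2,
\end{align*}
because $S_*\succeq0$ implies $\norm{S_*z}^2\le\norm{S_*}\langle S_*z,z\rangle$.
Also, $\norm{p}^2=\norm{H_*z}^2+\tau^2\norm{A_*H_*z}^2$. Since $H_*z\neq0$, it
follows that
\[
\norm{z-\eta p}^2\le
1-\eta\bigl(\tau-\eta(1+\tau^2\norm{A_*}^2)\bigr)\norm{H_*z}^2<1 .
\]
The unit sphere is compact, so $\sigma<1$.

As $H$ is continuously differentiable, \eqref{eq:lip} holds for some $L>0$ on an
open ball about $w_*$ contained in $\Omega$. Let $R_1,\delta_1$ be constants given
by Theorem~\ref{thm:main} on this ball, and take $\delta_0=\delta_1/2$ and
$R=\min\{R_1,\delta_1/(2L)\}$. Each block row of $B_0-H_*$ then has norm at most
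$\delta_0+LR\le\delta_1$, and the theorem applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

The local linear convergence of the LRSGA method was derived from two exact
identities and one nonincreasing quantity. In each step the secant error grows by
at most $Lr_k$, while the weighted distance $Lr_k/(1-q)$ to the equilibrium falls
by at least this amount. The secant matrices therefore stay in a region where the
step reduces the error by the factor $q$. Like the original theorem, the result is
local both in the initial point and in the initial secant matrices.

\end{document}
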